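\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Corrected Recovery Bound for Filter-Reweight-Retrain Regression with a Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filter-Reweight-Retrain (FRR) fits a linear model to clean data, uses the fit to select and weight heavy-tailed data, and refits on both. The main theorem of Lin et al.\ (2019) bounds its recovery error. That theorem is false as printed, so it cannot be proved at full strength. We give counterexamples and prove a corrected version. The correction adds a selection bias term, restores a missing dimension factor, and uses the second moment of the features after filtering. We show that none of these three changes can be omitted. We also fix an inverted constant in the required number of clean samples. The proof consists of the normal equations and three short exponential moment estimates. It quotes no concentration theorem, and it does not need sub-gaussian features, bounded clean noise or symmetric corruption.
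\end{abstract}

\section{Introduction}

Measurement systems often produce some observations that pass a validity test and many that fail it. The failed observations still carry information, although their noise may have no mean. Motivated by satellite positioning, Lin et al.\ \cite{Lin} proposed FRR to recover this information. Their Theorem 3 bounds the error of FRR in terms of the number $n$ of clean points and the number $m$ of noisy points that survive the filter. For fixed $n$, the bound tends to zero as $m$ grows.

The obstacle to such a bound is that the filter is centered at the initial fit. Noise that is symmetric about the true model need not stay symmetric inside a window with a different center. If its density is flat across the window, the surviving points simply confirm the initial fit, however many of them there are. This refutes the printed theorem. The theorem also fails, for a separate reason, when the filter removes nothing.

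We therefore prove a corrected statement, for the same algorithm and the same class of weight functions. The argument of \cite{Lin} uses the matrix Bernstein inequality four times, together with a probabilistic lemma on the size of the surviving noise. We replace that lemma by the Cauchy--Schwarz inequality. We bound the Gram matrices only from below, and we treat the noise sums as vectors. Each remaining estimate can then be proved from scratch in a paragraph.

Section 2 describes earlier work. Section 3 sets out the model and the printed claim. Section 4 proves the corrected theorem, Section 5 gives the counterexamples, and Section 6 concludes.

\section{Related Work}

The closest work is \cite{Lin}. We keep its model and its first step, the normal equations. Bounding the Gram matrix and the noise sum separately is standard in random design regression; see \cite{HKZridge}. We know of no other proof or correction of the theorem in \cite{Lin}.

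The bias caused by residual-based filtering is classical. He and Portnoy \cite{HP} showed that least squares, applied after deleting large residuals, converges no faster than the initial estimator. Johansen and Nielsen \cite{JN} studied how the initial error propagates when this step is iterated. Our first counterexample is an explicit instance of their phenomenon in the two-dataset model.

The concentration estimates below are also known, and we claim no novelty for their statements. Lemma \ref{lem:gram} is a rank-one case of the matrix Chernoff bound \cite{AW,Tropp}. We use the trace exponential method of Ahlswede and Winter \cite{AW}. General matrix bounds of this kind rest on the Golden--Thompson inequality or on Lieb's concavity theorem, but for rank-one summands two differentiations suffice. Up to constants, Lemma \ref{lem:vec} follows from Talagrand's inequality \cite{Bousquet}; a recent martingale bound of this type is in \cite{Janz}. Our direct proof follows the idea of tracking a smooth function of the norm \cite{Pinelis}, and is close to the pathwise reduction to scalar martingales in \cite{RS}. The Gaussian averaging used for the clean noise is taken from Hsu, Kakade and Zhang \cite{HKZ}.

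\section{The Model and Algorithm}

Subsection \ref{sub:frr} defines FRR. Subsection \ref{sub:claim} records the claim of \cite{Lin} and the steps at which its proof fails.

\subsection{Filter-Reweight-Retrain}\label{sub:frr}

Norms are Euclidean for vectors and spectral for matrices. Fix $0<\eta<1/3$, since the probability bound $1-3\eta$ is empty otherwise. Put
\[
L=\log(2d/\eta),\qquad \ell=\log(2/\eta),\qquad R=c\sqrt{dL},
\]
so that $1<\ell\le L$. In \cite{Lin}, $c$ is an unspecified universal constant that also absorbs the constant in Bernstein's inequality. We take $c\ge8$.

The clean set $\cS$ has $n$ i.i.d.\ points $(x_i,y_i)$, and the noisy set $\hat\cS$ has $M$ i.i.d.\ points $(\hat x_i,\hat y_i)$, where
\[
y_i=\ip{w^*}{x_i}+\xi_i,\qquad \hat y_i=\ip{w^*}{\hat x_i}+\hat\xi_i .
\]
All features and noise variables are independent. Every feature vector $x\in\mathbb R^d$ satisfies $\E x=0$, $\E xx^\top=I$ and $\|x\|\le R$. The clean noise is sub-gaussian with parameter $\sigma>0$, meaning $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$. The law of $\hat\xi$ is arbitrary.

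Fix a threshold $\tau>0$ and a measurable function $h:[0,\tau]\to[\alpha_{\min},\alpha_{\max}]$ with $\alpha_{\min}>0$. FRR runs as follows, taking the minimizer of least norm in case of ties.
\begin{enumerate}
\item Compute the least squares estimate $w^{\mathrm{init}}$ on $\cS$.
\item Retain the noisy points with $r_i=|\hat y_i-\ip{w^{\mathrm{init}}}{\hat x_i}|\le\tau$. Renumber them $1,\dots,m$ and set $\alpha_i=h(r_i)$.
\item Output the minimizer $\bar w$ of
\[
\sum_{i\le n}(\ip{w}{x_i}-y_i)^2+\sum_{i\le m}\alpha_i(\ip{w}{\hat x_i}-\hat y_i)^2 .
\]
\end{enumerate}

Write $\delta=w^{\mathrm{init}}-w^*$. Given $\cS$, whether a noisy point is retained depends on that point alone. Hence, given $\cS$ and the set of retained indices, the retained points are i.i.d. Their common law $Q$ is that of one noisy point conditioned on $|\hat\xi-\ip{\delta}{\hat x}|\le\tau$. (If this event has probability zero, then $m=0$ and no bound on $\bar w$ is claimed.) The quantities used in \cite{Lin} are
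\[
\bar\sigma_1^2=\|\E_Q\,\alpha^2\hat\xi^2\hat x\hat x^\top\|,\qquad
\bar\alpha=\E_Q\,\alpha\|\hat x\|^2,\qquad
\Delta=c^2\sigma\sqrt{d/n}\,L^{3/2}.
\]
We need two more, the \emph{selection bias} and the \emph{retained curvature}:
\[
b=\E_Q\,\alpha\hat\xi\hat x,\qquad \mu=\lambda_{\min}(\E_Q\,\alpha\hat x\hat x^\top).
\]

\paragraph{Remark 1}
In \cite{Lin} the features are also sub-gaussian, $|\xi|\le\xi_{\max}$, and $\hat\xi$ is symmetric. Our theorem uses none of these assumptions, and our counterexamples satisfy all of them. That paper leaves the conditioning in $\bar\sigma_1$ and $\bar\alpha$ implicit. We use $Q$ because it is the law under which the summands are independent. The refutation does not depend on this reading.

\subsection{The Printed Bound}\label{sub:claim}

Theorem 3 of \cite{Lin} asserts that, with probability at least $1-3\eta$,
\begin{equation}\label{eq:old}
\|\bar w-w^*\|\le
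\frac{c^2\sigma\sqrt{nd}\,L^{3/2}+\bar\sigma_1\sqrt{mL}}
{n/2+m\alpha_{\min}-c^3\bar\alpha\sqrt{md}\,L}
\end{equation}
whenever $n\ge\max\{(\xi_{\max}/\sigma)^2,\,4dL^2/c^6\}$ and
\begin{equation}\label{eq:oldm}
m\ge dL^2\max\Big\{\Big(\frac{\alpha_{\max}T}{\bar\sigma_1}\Big)^2,\;
c^6\Big(\frac{\bar\alpha}{\alpha_{\min}}\Big)^2,\;
\Big(\frac{\alpha_{\max}}{\bar\alpha}\Big)^2\Big\},
\qquad T=\tau+c\Delta\sqrt\ell .
\end{equation}
Its proof infers $b=0$ from symmetry and $\mu\ge\alpha_{\min}$ from isotropy, but filtering preserves neither property. It also applies Bernstein's inequality to a vector sum using the norm of the covariance matrix, where the trace is required. Finally, the condition $n\ge4dL^2/c^6$ is an algebraic slip. It is meant to ensure $c^3\sqrt{nd}\,L\le n/2$, which is equivalent to $n\ge4c^6dL^2$.

\section{Theoretical Analysis}

We state two lemmas and then prove the corrected bound, Theorem \ref{thm:main}. The first lemma controls both Gram matrices. It is proved in Appendix \ref{app:gram}.

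\begin{lem}\label{lem:gram}
Let $v_1,\dots,v_N\in\mathbb R^d$ be independent, with $\|v_i\|^2\le K$ and $\E v_iv_i^\top\succeq\kappa I$ for some $\kappa>0$. Then $\sum_iv_iv_i^\top\succeq\frac12N\kappa I$ except with probability at most $d\,e^{-N\kappa/(8K)}$.
\end{lem}

The second lemma controls the retained noise once its mean is subtracted. It is proved in Appendix \ref{app:vec}.

\begin{lem}\label{lem:vec}
Let $a>0$ and $\ell\ge1$. Let $z_1,\dots,z_N\in\mathbb R^d$ be independent and centered, with $\|z_i\|\le a/\ell$ and $\E z_iz_i^\top\preceq\frac{a^2}{N(d+\ell)}I$. Then $\|\sum_iz_i\|\le4a$ except with probability at most $e^{-\ell}$.
\end{lem}

\begin{thm}\label{thm:main}
Let $n\ge8c^2dL^2$. With probability at least $1-3\eta$, both of the following hold. First, $R\|\delta\|\le4\sqrt d\,\Delta$. Second, if $\mu,\bar\sigma_1>0$ and
\begin{equation}\label{eq:newm}
m\ge dL^2\max\Big\{\Big(\frac{\alpha_{\max}T}{\bar\sigma_1}\Big)^2,\;\frac{8c^2\alpha_{\max}}{\mu}\Big\},
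\end{equation}
then
\begin{equation}\label{eq:new}
\|\bar w-w^*\|\le
\frac{4c\sigma\sqrt{nd}\,L+16c\,\bar\sigma_1\sqrt{m(d+\ell)}+2m\|b\|}{n+m\mu}.
\end{equation}
\end{thm}

\begin{proof}
Let $A=\sum_{i\le n}x_ix_i^\top$ and $g=\sum_{i\le n}\xi_ix_i$. Let $\hat A=\sum_{i\le m}\alpha_i\hat x_i\hat x_i^\top$ and $\hat g=\sum_{i\le m}\alpha_i\hat\xi_i\hat x_i$. The normal equations read
\begin{equation}\label{eq:normal}
A\delta=g,\qquad (A+\hat A)(\bar w-w^*)=g+\hat g .
\end{equation}

\emph{Clean points.} Since $n\ge8R^2L$, Lemma \ref{lem:gram} gives $A\succeq\frac12nI$ except with probability $de^{-L}=\eta/2$. For an independent $\gamma\sim N(0,I_d)$,
\[
\E\exp\frac{\|g\|^2}{4n\sigma^2R^2}
=\E\exp\frac{\ip{\gamma}{g}}{\sigma R\sqrt{2n}}
\le\E\exp\Big(\frac1n\sum_{i\le n}\frac{\ip{\gamma}{x_i}^2}{4R^2}\Big)
\le\E\exp\frac{\ip{\gamma}{x_1}^2}{4R^2}\le\sqrt2 .
\]
The three inequalities use, in order, the sub-gaussian bound on $\xi_i$, convexity, and the fact that $\ip{\gamma}{x_1}$ given $x_1$ is normal with variance at most $R^2$. By Markov's inequality, $\|g\|\le2\sigma R\sqrt{nL}=2c\sigma\sqrt{nd}\,L$ except with probability $\sqrt2e^{-L}\le\eta$. On these two events,
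$R\|\delta\|\le2R\|g\|/n\le4\sqrt d\,\Delta$.

\emph{Retained points.} Condition on such a clean set and on the retained indices. This fixes $m$ and $Q$; suppose they satisfy \eqref{eq:newm}. Then $m\mu\ge8\alpha_{\max}R^2L$, so Lemma \ref{lem:gram} with $v_i=\sqrt{\alpha_i}\,\hat x_i$ gives $\hat A\succeq\frac12m\mu I$ except with probability $\eta/2$.

By the filter and Cauchy--Schwarz, $Q$-almost surely
\[
|\hat\xi|\le\tau+R\|\delta\|\le\tau+c\Delta\sqrt{d+\ell}\le T\sqrt{(d+\ell)/\ell}.
\]
The vectors $z_i=\alpha_i\hat\xi_i\hat x_i-b$ are centered and have covariance at most $\bar\sigma_1^2I$. Using $\ell\le L$ and then \eqref{eq:newm},
\[
\ell\|z_i\|\le2\alpha_{\max}RT\sqrt{\ell(d+\ell)}
\le2c\,\alpha_{\max}T\sqrt d\,L\sqrt{d+\ell}
\le2c\,\bar\sigma_1\sqrt{m(d+\ell)}=:a .
\]
Since $\bar\sigma_1^2\le a^2/(m(d+\ell))$, Lemma \ref{lem:vec} gives $\|\hat g\|\le4a+m\|b\|$ except with probability $e^{-\ell}=\eta/2$.

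The four failure probabilities add up to less than $3\eta$. Outside them, $A+\hat A\succeq\frac12(n+m\mu)I$, and \eqref{eq:normal} gives \eqref{eq:new}.
\end{proof}

To compare Theorem \ref{thm:main} with the printed claim, replace $\alpha_{\min}$ by $\mu$ in \eqref{eq:old} and \eqref{eq:oldm}.
\begin{itemize}
\item \emph{The hypotheses are no stronger.} The intended condition $n\ge4c^6dL^2$ implies ours. The last two entries of the maximum in \eqref{eq:oldm} have geometric mean $c^3\alpha_{\max}/\mu\ge8c^2\alpha_{\max}/\mu$, so \eqref{eq:oldm} implies \eqref{eq:newm}.
\item \emph{Only one term of the conclusion grows.} Under \eqref{eq:oldm}, the denominator in \eqref{eq:old} lies between $n/2$ and $n+m\mu$. Also $4cL\le c^2L^{3/2}$. Thus \eqref{eq:old} holds with $\bar\sigma_1\sqrt{mL}$ replaced by $16c\,\bar\sigma_1\sqrt{m(d+\ell)}+2m\|b\|$.
\end{itemize}
When $\mu\ge\alpha_{\min}$, both comparisons also hold with $\alpha_{\min}$ left in place.

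As $m\to\infty$, the bound \eqref{eq:new} tends to $2\|b\|/\mu$. For this regime \cite{Lin} recommends constant weights and a large threshold. With constant weights, $b$ and $\mu$ are controlled by the noise mass near the edge of the window.

\begin{prop}\label{prop:edge}
Suppose $h\equiv\alpha$ and $R\|\delta\|\le D$. Let $p=\PP(|\hat\xi|\le\tau-D)$ and $q=\PP(\tau-D<|\hat\xi|\le\tau+D)$. If $p>0$, then
\[
\mu\ge\frac{\alpha p}{p+q},\qquad \frac{\|b\|}{\mu}\le\frac{(\tau+D)q}{p}.
\]
\end{prop}

\begin{proof}
Points with $|\hat\xi|\le\tau-D$ are always retained, and points with $|\hat\xi|>\tau+D$ never are. So the retention probability $\pi$ is at most $p+q$. By independence, points of the first kind contribute $\alpha pI$ to $\pi\E_Q\,\alpha\hat x\hat x^\top$ and zero to $\pi b$. In particular $\pi\mu\ge\alpha p$. For a unit vector $u$, the other points contribute at most $\alpha(\tau+D)q\,\E|\ip{u}{\hat x}|\le\alpha(\tau+D)q$ to $\pi\ip{u}{b}$. Both claims follow.
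\end{proof}

On the event of Theorem \ref{thm:main} we may take $D=4\sqrt d\,\Delta$. If $q=0$, then $b=0$ and $\mu\ge\alpha$, and the rate $m^{-1/2}$ claimed in \cite{Lin} is valid. For a general noise law, consider the thresholds $\tau_k=2kD$. Their edge intervals are disjoint, so $\sum_kq_k\le1$ and hence $\liminf_k kq_k=0$. Also $p_k\to1$. A suitable large threshold therefore makes the limiting bound as small as desired.

\section{Counterexamples}

We give one example for each of the three changes. In all of them $h\equiv1$, the clean sample size $n$ is fixed and as large as we like, and $M\to\infty$. Then $m\to\infty$, so \eqref{eq:oldm} and \eqref{eq:newm} eventually hold. The first two examples refute \eqref{eq:old} for every value of $c$ for which the model is nonempty. Indeed their features have norm $\sqrt d$, and isotropy forces $R\ge\sqrt d$. We use the symmetric density
\[
\rho(t)=\tfrac18\min\{1,4/t^2\},
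\]
which is flat on $[-2,2]$ and has no mean.

\paragraph{The bias term is needed.}
Let $d=1$, let $x,\hat x,\xi$ be uniform signs, and let $n$ be odd. Then $\delta=\frac1n\sum_i\xi_ix_i$ satisfies $1/n\le|\delta|\le1$. Let $\hat\xi$ have density $\rho$, and take $\tau=1$. Given $\cS$ and $\hat x$, the signed residual $\varepsilon=\hat\xi-\delta\hat x$ has density $1/8$ on $[-1,1]$. Under $Q$ it is therefore uniform on $[-1,1]$ and independent of $\hat x$. Thus $b=\delta$, $\mu=\bar\alpha=1$ and $\bar\sigma_1^2=\frac13+\delta^2$. By \eqref{eq:normal} and the law of large numbers,
\[
\bar w-w^*=\delta+\frac1{n+m}\sum_{i\le m}\varepsilon_i\hat x_i\longrightarrow\delta\ne0
\quad\text{almost surely.}
\]
The right side of \eqref{eq:old} tends to zero, so \eqref{eq:old} fails with probability tending to one. This remains true if $\bar\sigma_1^2$ is averaged over $\cS$. The right side of \eqref{eq:new} tends to $2|\delta|$, twice the actual limit. The same example works for any prescribed $\tau$, with a density that is flat on $[-\tau-1,\tau+1]$.

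\paragraph{The factor $\sqrt{d+\ell}$ is needed.}
Let the features be uniform on $\{\pm1\}^d$, and let both noises be uniform signs. The clean set takes finitely many values, so some fixed $\tau$ retains every noisy point. Then $Q$ is the unconditioned law, $b=0$, $\mu=\bar\sigma_1=1$ and $\bar\alpha=d$. (A heavy tail placed far outside the window would leave $Q$ unchanged.) By \eqref{eq:normal} and the central limit theorem,
\[
\sqrt m\,(\bar w-w^*)\Rightarrow N(0,I_d).
\]
The right side of \eqref{eq:old}, multiplied by $\sqrt m$, tends to $\sqrt L$. So the probability of \eqref{eq:old} tends to $\PP(\chi_d^2\le L)$. For $d=100$ and $\eta=0.1$ we have $L<8$, and Chebyshev's inequality bounds this probability by $200/92^2<0.03$. The claimed probability is at least $0.7$.

More generally, for $\eta\le1/6$ the $(1-3\eta)$-quantile of $\chi_d^2$ is at least its median, which has order $d$. It is also at least the corresponding quantile of $\chi_1^2$, which has order $\ell$. The factor $\sqrt{d+\ell}$ in \eqref{eq:new} is therefore optimal up to a constant.

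\paragraph{The curvature $\mu$ cannot be replaced by $\alpha_{\min}$.}
Let $d=1$. Let each feature equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each, and let $\xi$ be a uniform sign. If $k\ge1$ clean features are nonzero, then $\sqrt2\,\delta$ is an average of $k$ independent signs. For large $n$, the event $1/n\le\sqrt2\,|\delta|\le1$ thus has probability as close to one as we wish. We work on this event.

Let $\hat\xi$ equal $0$ with probability $0.9$ and be drawn from $\rho$ otherwise. Take $\tau=1/(2n)$. Points with $\hat x=\hat\xi=0$ have probability $0.45$ and are retained. A point with $\hat x\ne0$ can be retained only if its noise was drawn from $\rho$, and such points have probability $0.05$. Given $\hat x\neq0$ and retention, the signed residual is uniform on $[-\tau,\tau]$. Hence $0<\mu\le2\cdot0.05/0.45=2/9$ and $b=\mu\delta$. By \eqref{eq:normal}, the error tends to $|b|/\mu=|\delta|$. With $\alpha_{\min}=1$ in place of $\mu$, the right side of \eqref{eq:new} would tend to $2|b|\le\frac49|\delta|$. So this change is needed even after the other two have been made.

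\section{Conclusion}

The recovery bound printed in \cite{Lin} is false, and FRR with a fixed clean set and a fixed threshold need not be consistent. Theorem \ref{thm:main} gives a valid bound of the same form, with three unavoidable changes and an elementary, self-contained proof. Additional noisy data reduce the fluctuation term at rate $m^{-1/2}$. The selection bias does not decrease with $m$, but for constant weights a suitable threshold makes it arbitrarily small.

\appendix

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}

\begin{proof}
Rescale so that $K=1$, which forces $\kappa\le1$. Fix a symmetric matrix $G$ and a vector $v$ with $\|v\|\le1$. Put $G_t=G+tvv^\top$ and $\psi(t)=v^\top e^{-G_t}v$. The derivative of the matrix exponential is
$\frac{d}{dt}e^{-G_t}=-\int_0^1e^{-sG_t}vv^\top e^{-(1-s)G_t}\,ds$. Hence
\[
\frac{d}{dt}\tr e^{-G_t}=-\psi(t),\qquad
\psi'(t)=-\int_0^1(v^\top e^{-sG_t}v)(v^\top e^{-(1-s)G_t}v)\,ds\ge-\psi(t).
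\]
The last step uses $v^\top e^{-sG_t}v\le\psi(t)^s\|v\|^{2(1-s)}\le\psi(t)^s$, which is H\"older's inequality in an eigenbasis of $G_t$. Thus $\psi(t)\ge e^{-t}\psi(0)$. Integrating over $[0,1]$ and using $1-e^{-1}>5/8$ gives
\[
\tr e^{-G-vv^\top}\le\tr e^{-G}-\tfrac58\,v^\top e^{-G}v .
\]
For $v=v_i$, the expectation of the right side is at most $(1-5\kappa/8)\tr e^{-G}$. Adding the independent vectors one at a time, we get $\E\tr\exp(-\sum_iv_iv_i^\top)\le de^{-5N\kappa/8}$. If $\sum_iv_iv_i^\top$ has an eigenvalue below $N\kappa/2$, this trace exceeds $e^{-N\kappa/2}$. By Markov's inequality, that has probability at most $de^{-N\kappa/8}$.
\end{proof}

\section{Proof of Lemma \ref{lem:vec}}\label{app:vec}

\begin{proof}
Rescale so that $a=1$, and put $f(S)=\sqrt{1+\|S\|^2}$. Fix $S\in\mathbb R^d$, let $u=S/f(S)$, and let $z$ be one of the $z_i$. By concavity of the square root,
\[
f(S+z)-f(S)\le\frac{2\ip{S}{z}+\|z\|^2}{2f(S)}\le\ip{u}{z}+\tfrac12\|z\|^2=:W .
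\]
Since $\|u\|\le1$ and $\|z\|\le1/\ell\le1$, we have $\ell W\le3/2$ and $(\ell W)^2\le2\ell^2\ip{u}{z}^2+\frac12\|z\|^2$. Now use $e^t\le1+t+t^2$, valid for $t\le3/2$, together with $\E z=0$:
\[
\E e^{\ell W}\le1+\ell\,\E\|z\|^2+2\ell^2\,\E\ip{u}{z}^2
\le1+\frac{\ell d+2\ell^2}{N(d+\ell)}\le e^{2\ell/N}.
\]
Adding the independent vectors one at a time, starting from $f(0)=1$, we get $\E\exp(\ell f(\sum_iz_i))\le e^{3\ell}$. As $f(S)\ge\|S\|$, Markov's inequality gives $\PP(\|\sum_iz_i\|>4)\le e^{-\ell}$.
\end{proof}

\end{document}
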